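# Reducing Convex-Regularized Regression to Its Statistical Dimension in Input-Sparsity Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the problem $\min_x \|Ax-b\|^2+f(x)$, where $A\in\mathbb R^{n\times d}$ and $f$ is any nonnegative convex function, possibly encoding constraints. For the ridge penalty, Avron, Clarkson and Woodruff showed that the number of rows can be cut to about the *statistical dimension* in input-sparsity time. For general convex constraints, sketches of comparable size were known, but not in input-sparsity time.

We give an input-sparsity reduction for every such $f$. Suppose the optimum is attained and positive, and let $k\ge1$ bound the statistical dimension at relative accuracies between $\varepsilon$ and $1$. For any fixed $\gamma>0$, we find a $(1+\varepsilon)$-approximate solution with constant probability in
$$O\big((\mathrm{nnz}(A)+dk^{2+\gamma})\log(2/\varepsilon)\big)$$
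time, plus $O(k\log(2/\varepsilon))$ solves of problems with the same $f$ and $O(k)$ rows. Nothing is assumed about the rank, conditioning or coherence of $A$. If the proximal operator of $f$ takes time $T_f$, and crude bounds on the solution are given, the total time is $O(\mathrm{nnz}(A)\log(2/\varepsilon))+\tilde O(dk^3+k^2T_f)$.

The method combines a CountSketch with a few exact rows, chosen by a walk in the cube. We also show that black-box reductions of this kind need nearly $k$ solves.

## 1 Introduction

Sketching replaces a regression problem by one with fewer rows. For ordinary least squares, the number of rows needs to depend only on the rank, and the leading term of the running time is $\mathrm{nnz}(A)$, the number of nonzero entries of the input [CW13]. Regularization should improve on this, since a regularized model has fewer effective parameters.

Avron, Clarkson and Woodruff [ACW17] confirmed this for ridge regression, where they replaced the rank by the statistical dimension while keeping the $\mathrm{nnz}(A)$ running time. Their bounds for more general regularizers still depend on the rank. Pilanci and Wainwright [PW15] obtained sketches whose size reflects the geometry of an arbitrary convex constraint, but their sketches are dense. This gap in running time is noted in [ACW17].

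Here we obtain the generality of the second approach with essentially the running time of the first. The price is that we solve several small problems instead of one.

### 1.1 Results

Let $f:\mathbb R^d\to[0,\infty]$ be convex, and consider minimizing
$$F(x)\equiv\|Ax-b\|^2+f(x). \tag{1}$$
We assume throughout that there is a minimizer $x^*$, and that $\Delta\equiv F(x^*)$ is positive and finite. To state our results we need a statistical dimension for general $f$.

**Definition 1 (Statistical Dimension).** For $t>0$ let $L_t\equiv\{A(x-x^*) : F(x)\le\Delta+t\}$. With $g$ a standard Gaussian vector in $\mathbb R^n$, the *statistical dimension at scale $t$* is
$$\mathrm{sd}_f(t)\equiv\frac1t\,\mathbb E\Big(\sup_{z\in L_t}\langle g,z\rangle\Big)^2 .$$

This is a localized Gaussian width, as used in the study of least-squares estimators [Cha14]. Lemma 7 relates it to the familiar notions:

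- It never exceeds $\mathrm{rank}(A)$.
- For $f=\lambda\|x\|^2$ it equals $\mathrm{sd}_\lambda(A)=\mathrm{tr}\,A(A^\top A+\lambda I)^{-1}A^\top$, the parameter of [ACW17], at every scale.
- For a constraint it is at most the statistical dimension of the transformed tangent cone [ALMT14], which governs the sketch size in [PW15].
- For the lasso, with any $A$, it is controlled by the expected support size of the solution when Gaussian noise is added to $b$.

For $\varepsilon\in(0,1]$, our bounds use a number $k$ such that
$$k\ge1\quad\text{and}\quad \mathrm{sd}_f(t)\le k\ \text{ for all } t\in[\varepsilon\Delta,\Delta]. \tag{2}$$
By Lemma 7, $k=1+\mathrm{sd}_f(\varepsilon\Delta)/\varepsilon$ always qualifies. For ridge and for constraints, the bounds above give a $k$ independent of $\varepsilon$.

#### 1.1.1 General Convex Regularization

**Theorem 2 (Less detailed version of Thm. 15 and Cor. 16).** Fix $\gamma>0$. Given $k$ satisfying (2), a point $\tilde x$ with $F(\tilde x)\le(1+\varepsilon)\Delta$ can be found with constant probability in
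$$O\big((\mathrm{nnz}(A)+dk^{2+\gamma})\log(2/\varepsilon)\big)$$
time, plus $O(k\log(2/\varepsilon))$ approximate solves of instances of (1) with the same $f$ and $O(k)$ rows.

Suppose also that $f$ is closed, that $f$ and its proximal operator can be evaluated in time $T_f$, and that an upper bound on $\|x^*\|$ and a positive lower bound on $\Delta$ are given. Then the total time is $O(\mathrm{nnz}(A)\log(2/\varepsilon))+\tilde O(dk^3+k^2T_f)$, where $\tilde O$ hides logarithms of $n$, $1/\varepsilon$ and the magnitudes involved.

We have $T_f=\tilde O(d)$ for the lasso, the elastic net, the group lasso with disjoint groups, one-dimensional total variation, and nonnegativity, box, simplex and monotonicity constraints.

Our analysis does not go through an embedding property, because a small CountSketch can annihilate vectors that matter (see §3). We show instead that a CountSketch with $K=O(k)$ rows preserves, from below, the *flat* part of every relevant vector.

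We then construct a solution whose residual is flat, apart from a term that the small problems account for exactly. Each solve gives a direction. We follow it in the cube $[-1,1]^n$ until a coordinate reaches the boundary, and keep that row of $A$ exactly in all later solves. After $K$ steps the point reached is flat, and the step lengths tell us how to average the solutions. A search tree finds all $K$ boundary coordinates while reading $A$ only a constant number of times.

As for related work, three general ways to obtain about $k$ rows are known, for constraints and constant $\varepsilon$:

- Subgaussian sketches take $O(k\cdot\mathrm{nnz}(A))$ time [PW15, PW16].
- Fast orthogonal transforms take $\tilde O(nd)$ time [PW15, ORS18].
- Applying a sparse subspace embedding first gives $\tilde O(\mathrm{nnz}(A)+d^2)$ time.

For example, with $n=2d$, $\mathrm{nnz}(A)=d^{1.5}$ and $k=d^{0.15}$, the best of these takes $d^{1.65}$ time just to form the sketch. If $T_f=\tilde O(d)$, we solve the whole problem in $O(d^{1.5})$ time.

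Bourgain, Dirksen and Nelson [BDN15] analyze sparse sketches on arbitrary sets. The column sparsity they need depends on how the set is aligned with the coordinates, and can be of order $k$. Dereziński [Der23] obtains subgaussian-type guarantees with $m$ rows in $O(\mathrm{nnz}(A)\log n+md^2)$ time. Cormode and Dickens [CD19], and Yang and Li [YL23], treat constraints and general regularizers using subspace embeddings, which need at least $\mathrm{rank}(A)$ rows. We know of no earlier bound of the form $\mathrm{nnz}(A)+d\cdot\mathrm{poly}(k)$ for general $f$, even allowing logarithmic factors.

Several ingredients come from earlier work. The term *partly exact* is from [ACW17], where the rows representing the ridge penalty are left unsketched. Separating heavy rows from light ones goes back to [CW13]. Freezing coordinates at the boundary of the cube is the device of Beck and Fiala [BF81], and the tree search is a form of dyadic heavy-hitter search [CM05]. Our outer loop follows the iterative Hessian sketch [PW16] and iterative refinement [AKPS19]. For subspaces, the usefulness of one-sided sketching guarantees is developed in [CEMT25].

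#### 1.1.2 The Number of Solves

**Theorem 3 (Loose version of Thm. 19).** Consider reductions that use sparse embeddings with $s$ nonzeros per column, add adaptively chosen exact rows, access $f$ only through a black-box solver, and output a convex combination of its answers. If $n$ is a large enough polynomial in the sketch size and in $k$, then any bounded approximation ratio on instances of statistical dimension at most $k$ requires $\Omega(k/(s^2\log n))$ solves.

Our constant-factor algorithm is such a reduction, with $s=1$ and $O(k)$ solves. The lower bound applies only to this class.

#### 1.1.3 Unknown Statistical Dimension

The statistical dimension depends on $x^*$, so a bound on it may not be available. In §6 we remove the need for one. The number of passes over $A$ becomes $O(\log(2k/\varepsilon))$, and $k$ is replaced by $k+\log(2/\varepsilon)$ in the other bounds.

### 1.2 Basic Definitions and Notation

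We write $\|\cdot\|$ for the Euclidean and spectral norms. For $H\subseteq[n]$, the vector $z_H$ agrees with $z$ on $H$ and is zero elsewhere. The Gaussian width of a set $T$ is $w(T)\equiv\mathbb E\sup_{z\in T}\langle g,z\rangle$.

We assume $A$ has no zero rows, since those only add a constant to $f$. Arithmetic, square roots and drawing a random number each take unit time. We fix $\gamma\in(0,1]$, and constants may depend on it.

A *CountSketch* $S\in\mathbb R^{K\times n}$ has $i$th column $\sigma_ie_{h(i)}$, where all $\sigma_i\in\{\pm1\}$ and $h(i)\in[K]$ are uniform and independent.

**Definition 4 (solver).** A *call with $m$ rows* takes $B\in\mathbb R^{m\times d}$ and $b'\in\mathbb R^m$. It returns a point at which $\|Bx-b'\|^2+f(x)$ exceeds its infimum $\omega$ by at most $(\varepsilon/16)\max\{\omega,\Delta\}$.

Any $(1+\varepsilon/16)$-approximation algorithm is a solver. We evaluate $f$ at most twice per call, and count this as part of the call.

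**Definition 5 (flat norm).** $\|z\|_{[K]}\equiv\max\{\langle a,z\rangle:\ \|a\|\le1,\ \|a\|_\infty\le K^{-1/2}\}$.

This is a rescaling of the interpolation norm used in [MS90]. It is at most $\|z\|$, with equality when $\|z\|_\infty\le\|z\|/\sqrt K$.

**Fact 6.** Let $\sigma$ be a uniform sign vector. The following are standard; see [BLM13] for (a)–(d).

- (a) (Sudakov) A bounded set $T$ has a $\delta$-net $\mathcal N\subseteq T$ with $\log|\mathcal N|=O(w(T)^2/\delta^2)$.
- (b) (Khintchine) $\mathbb E|\langle\sigma,z\rangle|\ge\|z\|/\sqrt2$.
- (c) (Bounded differences) If $X$ is a function of independent variables, and changing the $i$th one changes $X$ by at most $c_i$, then $\Pr[X\le\mathbb EX-\tau]\le\exp(-2\tau^2/\sum_ic_i^2)$.
- (d) (Convex concentration) If $V$ lies in the ball of radius $\delta$ about $0$, then $\sup_{y\in V}\langle\sigma,y\rangle$ has mean at most $\sqrt{\pi/2}\,w(V)$. It exceeds its mean by $\tau$ with probability at most $\exp(-\tau^2/(8\delta^2))$.
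- (e) For fixed $z$ and a CountSketch $S$, $\|Sz\|^2$ has mean $\|z\|^2$ and variance at most $2\|z\|^4/K$. Hence $\Pr[\|Sz\|^2>2\|z\|^2]\le2/K$.

## 2 Statistical Dimension of a Convex Regularizer

Define
$$D(x)\equiv F(x)-\Delta-\|A(x-x^*)\|^2=f(x)-f(x^*)+2\langle Ax^*-b,\,A(x-x^*)\rangle. \tag{3}$$
This function is convex and vanishes at $x^*$. So for $\alpha\in(0,1]$,
$$0\le F(x^*+\alpha(x-x^*))-\Delta\le\alpha D(x)+\alpha^2\|A(x-x^*)\|^2. \tag{4}$$
Letting $\alpha\to0$ gives $D\ge0$. Thus $Ax^*$ is unique, and $L_t$ contains $0$ and lies in the ball of radius $\sqrt t$.

**Lemma 7.**

1. $w(L_t)^2/t\le\mathrm{sd}_f(t)\le w(L_t)^2/t+1$, and $\mathrm{sd}_f(t)\le\mathrm{rank}(A)$.
2. For $a\ge1$, $\ \mathrm{sd}_f(t)/a\le\mathrm{sd}_f(at)\le a\,\mathrm{sd}_f(t)$.
3. If $f=\lambda\|x\|^2$ with $\lambda>0$, then $\mathrm{sd}_f(t)=\mathrm{sd}_\lambda(A)$.
4. If $f$ is $0$ on a convex set $\mathcal C$ and $\infty$ elsewhere, and $\mathcal K$ is the cone generated by $A(\mathcal C-x^*)$, then $\mathrm{sd}_f(t)\le\mathbb E(\sup_{z\in\mathcal K,\|z\|\le1}\langle g,z\rangle)^2$.
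5. Let $r\ge1$ and $\tau=\sqrt{t/r}$. Suppose $\hat x$ minimizes (1) with $b$ replaced by $b+\tau g$. If the degrees of freedom $\tau^{-1}\mathbb E\langle g,A\hat x\rangle$ are at most $r$, then $\mathrm{sd}_f(t)\le4r$.

For the lasso, the degrees of freedom in part 5 are at most $\mathbb E\,\mathrm{nnz}(\hat x)$, for every $A$ [TT12].

**Proof.** The supremum in Definition 1 is a $\sqrt t$-Lipschitz function of $g$, so its variance is at most $t$. It is also at most $\sqrt t$ times the norm of the projection of $g$ onto $\mathrm{range}(A)$. This gives part 1.

Convexity gives $L_t\subseteq L_{at}\subseteq aL_t$, and hence part 2.

In part 3, $F(x)-\Delta=(x-x^*)^\top(A^\top A+\lambda I)(x-x^*)$, so the squared supremum is $t\,g^\top A(A^\top A+\lambda I)^{-1}A^\top g$. Part 4 follows from $L_t\subseteq\mathcal K$.

For part 5, note that $\hat x$ minimizes $F(x)-2\tau\langle g,Ax\rangle$. So every $x$ with $F(x)\le\Delta+t$ has
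$$\langle g,A(x-x^*)\rangle\le\langle g,A(\hat x-x^*)\rangle+t/(2\tau).$$
Thus $w(L_t)\le\tau r+t/(2\tau)=\frac32\sqrt{tr}$, and part 1 applies. ∎

The solution of a sketched problem may be far from $x^*$. The next lemma will confine its *direction* to a set of small width.

**Lemma 8.** Let $c\in\mathbb R^n$ and $t>0$ satisfy $\|Ax^*-c\|^2\le t$. Let $T$ be the set of vectors $z/\|z\|$, where $z=Ax-c$ and $x$ satisfies
$$\|z\|\ge\sqrt t/3\quad\text{and}\quad D(x)\le t+2\sqrt t\,\|z\|. \tag{5}$$
If $T$ is nonempty, then $w(T)\le8\sqrt{\mathrm{sd}_f(t)}+2$.

**Proof.** Let $z^*=Ax^*-c$. By (5), $\|z-z^*\|\le4\|z\|$ and $D(x)\le5\sqrt t\|z\|$. For $\alpha=\sqrt t/(8\|z\|)\le1$, the right side of (4) is at most $5t/8+t/4\le t$. So $\alpha(z-z^*)\in L_t$, and
$$\frac z{\|z\|}\in\frac8{\sqrt t}L_t+\Big\{\beta z^*:0\le\beta\le 3/\sqrt t\Big\}.$$
The second set is a segment of length at most $3$, so its width is at most $3/\sqrt{2\pi}$. ∎

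## 3 Partly Exact Sketching

A CountSketch alone is not enough, even for the lasso. Take $A=\mathrm{diag}(1,2,\dots,2)$, $b=\beta e_1$ with $\beta\ge2$, and $f=\|x\|_1$. Then $\Delta<\beta$. Vectors in $L_t$ have $|z_1|\le\sqrt t$ and $\sum_{i>1}|z_i|\le2t$, so (2) holds with $k=O(\beta\log n)$.

If $K\ll n$, coordinate $1$ is likely to share its bucket with another coordinate. That coordinate can replace it in the sketch at half the penalty. Every sketched minimizer then has $x_1=0$, and true cost at least $\beta^2$.

The residual missed here is concentrated on few coordinates. We first show that this is the only way CountSketch can underestimate.

### 3.1 Flat vectors

**Lemma 9.** There is a constant $C_0$ such that the following holds. Let $T$ be a set of unit vectors, and $S$ a CountSketch with $K\ge C_0w(T)^2$ rows. With probability at least $1-2e^{-K/C_0}$,
$$\|z\|_{[K]}\le2\|Sz\|+\tfrac12\quad\text{for all }z\in T.$$

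**Proof.** We bound $\|Sz\|_1$ from below, treating a net and its remainders separately, as in [PV14].

*Expectation.* Fix $z$, and let $a$ attain the maximum in Definition 5. Let $\chi_i$ indicate that $h(i)=1$, and put $Y=\sum_i\chi_ia_i^2$. Then $\mathbb E[Y\mid\chi_i=1]\le a_i^2+1/K\le2/K$. By Fact 6(b), Cauchy–Schwarz and Jensen's inequality,
$$\mathbb E\|Sz\|_1\ge\frac K{\sqrt2}\,\mathbb E\Big(\sum_i\chi_iz_i^2\Big)^{1/2}\ge\frac1{\sqrt2}\sum_{i:\,a_i\ne0}|a_iz_i|\;\mathbb E\big[Y^{-1/2}\mid\chi_i=1\big]\ge\frac{\sqrt K}2\|z\|_{[K]}.$$

*Net.* Let $\delta=1/25$, and let $\mathcal N$ be a $\delta$-net of $T$ from Fact 6(a). Changing the pair $(h(i),\sigma_i)$ changes $\|Sz\|_1$ by at most $2|z_i|$. By Fact 6(c), except with probability $|\mathcal N|e^{-\delta^2K/2}$,
$$\|Sz'\|_1\ge\tfrac12\sqrt K\,\|z'\|_{[K]}-\delta\sqrt K\quad\text{for all }z'\in\mathcal N.$$

*Remainders.* Let $V=\{y\in T-T:\|y\|\le\delta\}$, so that $w(V)\le2w(T)$. We have
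$$\sup_{y\in V}\|Sy\|_1=\max_{\xi\in\{\pm1\}^K}\ \sup_{y\in V}\sum_i\sigma_i\xi_{h(i)}y_i .$$
For fixed $h$ and $\xi$, the vector $(\sigma_i\xi_{h(i)})_i$ is a uniform sign vector. By Fact 6(d) and a union bound over $\xi$, this quantity is at most $3w(T)+4\delta\sqrt K$, except with probability $2^Ke^{-2K}$.

Now write $z\in T$ as $z'+y$, with $z'\in\mathcal N$ and $y\in V$. Then
$$\sqrt K\,\|Sz\|\ge\|Sz\|_1\ge\tfrac12\sqrt K\,(\|z\|_{[K]}-\delta)-5\delta\sqrt K-3w(T).$$
Hence $\|z\|_{[K]}\le2\|Sz\|+11\delta+6w(T)/\sqrt K$. For large enough $C_0$, both the inequality and the probability bound follow. ∎

### 3.2 Choosing the exact rows

Fix $c\in\mathbb R^n$ and write $z(x)\equiv Ax-c$. The following procedure receives points one at a time, and returns a convex combination of them.

**The walk.** Start with $H_0=\emptyset$ and $v_0=0$. For $j=1,\dots,K$:

1. Receive a point $x_j$, which may depend on $H_{j-1}$. Let $y_j=z(x_j)_{[n]\setminus H_{j-1}}$. If $y_j=0$, return $\bar x=x_j$.
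2. Let $\theta_j$ be the largest $\theta\ge0$ with $\|v_{j-1}+\theta y_j\|_\infty\le1$. Let $i_j$ be the least coordinate that leaves $[-1,1]$ as $\theta$ passes $\theta_j$.
3. Set $v_j=v_{j-1}+\theta_jy_j$ and $H_j=H_{j-1}\cup\{i_j\}$. We say that $i_j$ is *frozen*.

Return $\bar x=\sum_j\theta_jx_j\big/\sum_j\theta_j$.

We also permit an *early exit*. In any round, the walk may replace $\theta_j$ by some $\theta\in[0,\theta_j]$ with $\|v_{j-1}+\theta y_j\|\ge\sqrt K$, and return the weighted average at once.

**Lemma 10.** For any points $x_j$, the output is a convex combination $\bar x=\sum_j\alpha_jx_j$, and the vector $u\equiv\sum_j\alpha_j\,z(x_j)_{H_{j-1}}$ satisfies
$$\|z(\bar x)\|\le\|z(\bar x)\|_{[K]}+2\|u\|.$$

**Proof.** If the walk returns in step 1, then $z(\bar x)=u$. Otherwise let $v=\sum_j\theta_jy_j$ be its final position, so that $\|v\|_\infty\le1$.

We claim that $\|v\|\ge\sqrt K$. After an early exit this holds by definition. After $K$ rounds it holds because each round freezes a new coordinate at $\pm1$, and frozen coordinates never change.

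Thus $\sum_j\theta_j>0$, and $a=v/\|v\|$ is feasible in Definition 5. Since $z(\bar x)-u=v/\sum_j\theta_j$,
$$\|z(\bar x)\|\le\langle a,z(\bar x)-u\rangle+\|u\|\le\|z(\bar x)\|_{[K]}+2\|u\|.\qquad∎$$

### 3.3 Running the walk in input-sparsity time

Computing every $y_j$ would take $K\cdot\mathrm{nnz}(A)$ time. We use a randomized search structure instead. Its queries are adaptive, but it computes $\theta_j$ and $i_j$ exactly, so the queries do not depend on its randomness.

**Lemma 11.** Suppose the procedure supplying $x_j$ learns only $H_0,\dots,H_{j-1}$ from the walk. Then the walk, with a possible early exit, has an implementation that takes $O(\mathrm{nnz}(A)+dK^{2+\gamma})$ time and is correct with probability $1-O(1/K)$.

**Proof.** Let $\hat A=[A\ \ {-c}]$, which has $Z=O(\mathrm{nnz}(A))$ nonzeros. Put $\kappa=K^{\gamma/10}$ and $p=9+\lceil40/\gamma\rceil$. Let $P$ be the power of two in $[K^2\kappa^8,2K^2\kappa^8)$.

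*The tree.* Split the rows greedily into $P$ groups, some possibly empty, each with at most $Z/P+d+1$ nonzeros. Make the groups the leaves of a complete binary tree. For a node $\nu$, let $I_\nu$ be the set of unfrozen rows below it.

Draw a standard Gaussian matrix $G\in\mathbb R^{p\times n}$, and store at $\nu$ the $p\times(d+1)$ matrix $\sum_{i\in I_\nu}G_{:i}\hat A_{i:}$. Building the tree takes $O(Z+Pd)$ time. Freezing a row takes $O(d\log P)$ time.

In round $j$, let $o(\theta)$ be $v_{j-1}+\theta y_j$ with its frozen coordinates set to zero. On unfrozen coordinates it equals $\hat A\xi$, where
$$\xi=\sum_{l<j}\theta_l\,(x_l,1)+\theta\,(x_j,1)\in\mathbb R^{d+1}.$$
We maintain the sum over $l$. So for any node, $G\,o(\theta)_{I_\nu}$ is available in $O(d)$ time as an affine function of $\theta$.

*The good event.* Consider the walk run exactly, with no early exit. It is independent of $G$. Let $\mathcal E$ be the event that in each of its rounds $j$, for every node $\nu$ and every $o\in\mathrm{span}(v_{j-1},y_j)$,
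$$\kappa^{-1}\|o_{I_\nu}\|\le\|Go_{I_\nu}\|\le\kappa\|o_{I_\nu}\|. \tag{6}$$

A $p\times2$ Gaussian matrix has a singular value outside $[1/\kappa,\kappa]$ with probability $O(\kappa^{1-p})$. Indeed, its norm has finite moments of all orders. Its least singular value is at least $1/\sqrt2$ times the smaller of the distances from each column to the span of the other, and each distance is the norm of a Gaussian vector in $\mathbb R^{p-1}$.

There are at most $2PK$ pairs $(j,\nu)$. So $\mathcal E$ fails with probability $O(K^3\kappa^{9-p})=O(1/K)$.

*One round.* Assume $\mathcal E$, and assume inductively that the earlier rounds agreed with the exact walk. By (6) at the root, $y_j=0$ if and only if $Gy_j=0$.

If $y_j\ne0$, solve a quadratic equation to find the least $\theta^+\ge0$ with $\|G\,o(\theta^+)\|\ge\kappa\sqrt K$. By (6), $\|o(\theta^+)\|\ge\sqrt K$. If $\theta^+=0$, exit early with $\theta=0$. Otherwise $\|G\,o(\theta^+)\|=\kappa\sqrt K$, so $\|o(\theta^+)\|^2\le\kappa^4K$.

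Search down from the root, entering a node only if $\|G\,o(\theta^+)_{I_\nu}\|\ge1/\kappa$. Every node containing a coordinate of magnitude more than $1$ is entered. Every entered node has $\|o(\theta^+)_{I_\nu}\|^2\ge\kappa^{-4}$, so at most $\kappa^8K$ nodes per level are entered. By reading the rows at the entered leaves, we list all $i$ with $|o(\theta^+)_i|>1$.

If the list is empty, then $\theta^+\le\theta_j$, and we exit early with $\theta^+$. Otherwise $\theta_j<\theta^+$. Each coordinate is affine in $\theta$, so every coordinate that leaves $[-1,1]$ at $\theta_j$ is on the list. We compute $\theta_j$ and $i_j$ exactly from the listed rows, which completes the induction.

*Time.* A round takes $O(\kappa^8K(d\log P+Z/P))$ time. The total is
$$O(Z+dK^2\kappa^8\log(2K))=O(Z+dK^{2+\gamma}).$$
We abort if this budget is exceeded, which can happen only outside $\mathcal E$. ∎

## 4 General Convex Regularization: Regression

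Our algorithm is a sequence of *phases*. A phase is specified by an integer $K$, a center $c$, and a function $\phi$ that is either $f$, or $f$ plus the square of an affine function.

The phase draws a fresh CountSketch $S$ with $K$ rows. It then runs the walk, taking $x_j$ to be the solver's answer for $M_{H_{j-1}}$, where
$$M_H(x)\equiv\phi(x)+\|Sz(x)\|^2+\|z(x)_H\|^2 .$$
It outputs $\bar x$ and the number $\ell\equiv\max_jM_{H_{j-1}}(x_j)$.

A phase makes at most $K$ calls, each with at most $2K$ rows. Once $SA$ and $Sc$ are known, a call is prepared in $O(Kd)$ time. By Lemma 11, a phase takes $O(\mathrm{nnz}(A)+dK^{2+\gamma})$ time outside the solver.

**Lemma 12.** There is a constant $C_1$ such that the following holds. Write $z^*=z(x^*)$ and $\bar z=z(\bar x)$, and fix $t>0$ with $\|z^*\|^2\le t$. With probability $1-O(1/K)$:

1. $\|Sz^*\|^2\le2\|z^*\|^2$ and $\phi(\bar x)\le\ell$.
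2. If $K\ge C_1(\mathrm{sd}_f(t)+1)$ and $\bar x$ satisfies (5), then $\|\bar z\|^2\le32(\ell-\phi(\bar x))$.

**Proof.** Assume the walk is run correctly. With $u$ as in Lemma 10, convexity gives
$$\phi(\bar x)+\|S\bar z\|^2+\|u\|^2\le\sum_j\alpha_jM_{H_{j-1}}(x_j)\le\ell .$$
Together with Fact 6(e), this gives part 1.

The set $T$ of Lemma 8 does not depend on $S$, so Lemma 9 applies to it. If $\bar x$ satisfies (5), then $\bar z/\|\bar z\|\in T$. Lemma 10 then gives
$$\|\bar z\|\le2\|S\bar z\|+\tfrac12\|\bar z\|+2\|u\|.$$
Hence $\|\bar z\|^2\le32(\|S\bar z\|^2+\|u\|^2)$, and part 2 follows. ∎

From now on $k$ satisfies (2). By Lemma 7, $\mathrm{sd}_f(t)\le128k$ for $t\in[\varepsilon\Delta,128\Delta]$. So with $C_2\equiv129C_1$, any $K\ge C_2k$ meets the size condition of Lemma 12 at all these scales.

### 4.1 Constant factor

The *starting phase* has $c=b$ and $\phi=f$.

**Lemma 13.** With probability $1-O(1/K)$, the starting phase has $\ell\le4\Delta$, and if $K\ge C_2k$ it also has $F(\bar x)\le32\ell$.

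**Proof.** Apply Lemma 12 with $t=4\Delta$. For every $H$ we have $M_H(x^*)\le f(x^*)+3\|z^*\|^2\le3\Delta$. By Definition 4, $\ell\le4\Delta$.

Since $f(\bar x)\le\ell$ and $f(x^*)\ge0$, (3) gives
$$D(\bar x)\le f(\bar x)+2\langle z^*,\bar z\rangle\le t+2\sqrt t\,\|\bar z\|.$$
If $\|\bar z\|\ge\sqrt t/3$, then (5) holds, and $F(\bar x)\le32(\ell-f(\bar x))+f(\bar x)\le32\ell$. Otherwise $\|\bar z\|^2<\Delta/2\le F(\bar x)/2$, so $F(\bar x)\le2f(\bar x)\le2\ell$. ∎

### 4.2 Relative error

Let $x^\circ$ be the current point, with residual $r=Ax^\circ-b$. Let $q=r/\|r\|$, or $q=0$ if $r=0$. The *refinement phase* at $x^\circ$ has
$$c=Ax^\circ,\qquad\phi(x)=f(x)+\langle q,Ax-b\rangle^2 .$$
The extra row makes the gradient of the loss at $x^\circ$ exact, and takes $O(\mathrm{nnz}(A)+d)$ time to compute. From the output of the phase we form
$$\eta\equiv F(x^\circ)-\ell,\qquad x^+\equiv x^\circ+(\bar x-x^\circ)/64 .$$

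**Lemma 14.** Suppose $F(x^\circ)\le128\Delta$. Let $\Gamma=F(x^\circ)-\Delta$ and $t=\max\{\Gamma,\varepsilon\Delta\}$. With probability $1-O(1/K)$:

1. If $\Gamma\ge\varepsilon\Delta$, then $\eta\ge\varepsilon F(x^\circ)/16$.
2. If $\eta\ge\varepsilon F(x^\circ)/16$, then $\eta\ge t/16$.
3. If $\eta\ge\varepsilon F(x^\circ)/16$ and $K\ge C_2k$, then $F(x^+)\le F(x^\circ)-\eta/128$.

**Proof.** Since $D(x^\circ)\ge0$, we have $\|z^*\|^2\le\Gamma\le t$, so Lemma 12 applies. Write $z=z(x)=A(x-x^\circ)$, and define
$$\psi(x)\equiv F(x^\circ)-F(x)+\|z\|^2=f(x^\circ)-f(x)-2\langle r,z\rangle .$$
This function is concave, with $\psi(x^\circ)=0$ and $\psi(x^*)=\Gamma+\|z^*\|^2$. Expanding $(\|r\|+\langle q,z\rangle)^2$ gives
$$\phi(x)=F(x^\circ)-\psi(x)+\langle q,z\rangle^2. \tag{7}$$

Let $x'=x^\circ+(x^*-x^\circ)/4$. By (7), concavity and part 1 of Lemma 12, for every $H$,
$$M_H(x')\le F(x^\circ)-\frac{\Gamma+\|z^*\|^2}4+\frac{(1+2+1)\|z^*\|^2}{16}=F(x^\circ)-\frac\Gamma4 .$$
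The solver errs by at most $\varepsilon F(x^\circ)/16$, so $\eta\ge\Gamma/4-\varepsilon F(x^\circ)/16$.

If $\Gamma\ge\varepsilon\Delta$, then $\varepsilon F(x^\circ)\le2\Gamma$, and so $\eta\ge\Gamma/8\ge\varepsilon F(x^\circ)/16$. This proves part 1, and part 2 when $t=\Gamma$. When $t=\varepsilon\Delta$, part 2 follows from $F(x^\circ)\ge\Delta$.

For part 3, (7) gives
$$\psi(\bar x)\ge\eta+(\ell-\phi(\bar x)), \tag{8}$$
and both terms on the right are nonnegative. By (3),
$$0\le\psi(\bar x)=\Gamma-D(\bar x)-\|\bar z-z^*\|^2+\|\bar z\|^2\le t-D(\bar x)+2\sqrt t\,\|\bar z\|.$$
If $\|\bar z\|\ge\sqrt t/3$, then (5) holds, and Lemma 12 with (8) gives $\|\bar z\|^2\le32\psi(\bar x)$. Otherwise $\|\bar z\|^2<t/9\le2\eta$, and the same bound holds. By concavity,
$$F(x^\circ)-F(x^+)=\psi(x^+)-\frac{\|\bar z\|^2}{64^2}\ge\frac{\psi(\bar x)}{64}-\frac{\psi(\bar x)}{128}\ge\frac\eta{128}.\qquad∎$$

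We can now prove the main theorem.

**Theorem 15.** Let $f:\mathbb R^d\to[0,\infty]$ be convex, and suppose (1) attains a minimum $\Delta\in(0,\infty)$. Given $\varepsilon\in(0,1]$ and $k$ satisfying (2), there is an algorithm that returns $\tilde x$ with $F(\tilde x)\le(1+\varepsilon)\Delta$, with probability at least $9/10$. It makes $O(k\log(2/\varepsilon))$ solver calls with $O(k)$ rows each, and takes
$$O\big((\mathrm{nnz}(A)+dk^{2+\gamma})\log(2/\varepsilon)\big)$$
additional time.

**Proof.** Take $K=\lceil Ck\rceil$, where the constant $C\ge C_2$ makes the failure probabilities in Lemmas 13 and 14 at most $1/100$. The starting phase gives $x^\circ$ with $F(x^\circ)\le128\Delta$, with probability at least $0.99$. Condition on this event.

Now run refinement phases, replacing $x^\circ$ by $x^+$ whenever that lowers $F$. The gap $\Gamma$ never increases. While $\Gamma\ge\varepsilon\Delta$, Lemma 14 shows that a phase multiplies it by at most $1-1/2048$, with probability at least $0.99$.

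Hence the expectation of $\Gamma\cdot\mathbf 1[\Gamma\ge\varepsilon\Delta]$ shrinks by a factor of $1-1/4096$ in each phase. After $O(\log(2/\varepsilon))$ phases it is below $\varepsilon\Delta/100$, and Markov's inequality completes the proof. ∎

### 4.3 Via the proximal operator

A call with $m$ rows has an $m$-dimensional dual. This gives a running time that does not refer to a solver.

**Corollary 16.** In the setting of Theorem 15, suppose $f$ is closed. Suppose that $f(x)$ and $\arg\min_x f(x)+\mu\|x-y\|^2$ can be computed in time $T_f$, for any $x$, $y$ and $\mu>0$. Given positive numbers $\rho\ge\|x^*\|$ and $\Delta_0\le\Delta$, a $(1+\varepsilon)$-approximate solution can be found with constant probability in time
$$O(\mathrm{nnz}(A)\log(2/\varepsilon))+\tilde O(dk^3+k^2T_f).$$
Here $\tilde O$ hides a polynomial in $\log\Lambda$, where $\Lambda\equiv n+\|A\|+\|b\|+\rho+\Delta+1/\Delta_0+1/\varepsilon$.

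**Proof.** By Lemma 7 we may assume $k\le\min\{n,d\}$. Let $\mu=\varepsilon\Delta_0/\rho^2$, and replace $f$ by $f_\mu=f+\mu\|x\|^2$. The new optimum $\Delta_\mu$ lies in $[\Delta,(1+\varepsilon)\Delta]$.

For $t\ge\varepsilon\Delta_\mu$, the new set $L_t$ lies in a translate of the old $L_{2t}$. By parts 1 and 2 of Lemma 7, the new problem satisfies (2) with $O(k)$ in place of $k$. Theorem 15 then gives a $(1+\varepsilon)^2$-approximation to the original problem. Rescaling $\varepsilon$ changes $k$ by a constant factor.

It remains to implement a call with $m=O(k)$ rows. For $y\in\mathbb R^m$ let
$$\Psi(y)\equiv\min_x\big\{f_\mu(x)+2\langle y,Bx-b'\rangle\big\}-\|y\|^2 .$$
The minimizer $x(y)$ is the proximal point of $-B^\top y/\mu$, and takes $O(md+T_f)$ time to compute. The value $\Psi(y)$ is a lower bound on the optimum of the call, and the objective at $x(y)$ exceeds it by
$$\|Bx(y)-b'-y\|^2=\|\nabla\Psi(y)\|^2/4 .$$
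So it suffices to find $y$ with $\|\nabla\Psi(y)\|^2\le\varepsilon\Delta_0/4$, a condition we can check.

The function $\Psi$ is $2$-strongly concave, and its gradient is $(2+2\|B\|^2/\mu)$-Lipschitz. Its maximizer has norm at most $\|Bx(0)-b'\|$. We have $\mu\|x(0)\|^2\le f_\mu(x^*)\le2\Delta$, and unless the starting phase has failed, $\|B\|$ and $\|b'\|$ are $\Lambda^{O(1)}$. Thus it is enough to maximize $\Psi$ over a ball, to within a fraction $\alpha=\Lambda^{-O(1)}$ of its range there.

The cutting-plane method of [LSW15] does this with $O(m\log(m/\alpha))$ evaluations of $\Psi$ and $\nabla\Psi$, and $m^3\log^{O(1)}(m/\alpha)$ further expected time. A call therefore takes $\tilde O(k(kd+T_f))$ expected time, and there are $\tilde O(k)$ calls. ∎

## 5 A Lower Bound on the Number of Solves

A *sparse embedding with $s$ nonzeros per column* here means $s$ independent CountSketch matrices stacked vertically. Up to scaling, this includes the block construction of [KN14].

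**Definition 17.** An *$(s,m,R)$-reduction*, for $s,R\le m$, draws $R$ sparse embeddings, each with $s$ nonzeros per column and at most $m$ rows. It then makes $R$ adaptive calls. In each call it picks one of the embeddings $S$, a set $H$ of at most $m$ rows, and any matrix $W$, and receives a minimizer of
$$\left\|W\begin{bmatrix}S(Ax-b)\\(Ax-b)_H\end{bmatrix}\right\|^2+f(x),$$
together with its value. The solver may return any minimizer. The reduction has no other access to $f$, and it outputs a convex combination of the answers.

**Lemma 18.** Let $S$ be a sparse embedding as in Definition 17, and let $n\ge8m^3$. Except with probability $2m^2e^{-n/(128m^4)}$, the following holds. For every $i$ and every $H$ with $|H|\le m$, there is $y$ with
$$Sy=Se_i,\qquad y_H=0,\qquad\|y\|_1\le2s,\qquad\|y\|\le2s\sqrt{m/n}.$$

**Proof.** The matrix $N=\mathbb E\,SS^\top$ is diagonal, with entries at least $n/m$. By Hoeffding's inequality, with the stated probability all entries of $SS^\top-N$ have magnitude at most $n/(8m^2)$.

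Let $S'$ be $S$ with the columns in $H$ set to zero. Then $S'S'^\top=N+E$, where the entries of $E$ have magnitude at most $n/(4m^2)$. So the $\ell_1\to\ell_1$ norm of $EN^{-1}$ is at most $1/4$, and $a=(I+EN^{-1})^{-1}Se_i$ has $\|a\|_1\le4s/3$.

Set $y=S'^\top N^{-1}a$. Then $y_H=0$ and $Sy=S'y=Se_i$. Row $r$ of $S'$ has at most $\frac54N_{rr}$ nonzeros. Hence $\|y\|_1\le\frac54\|a\|_1$ and $\|y\|\le\sqrt{5m/(4n)}\,\|a\|_1$. ∎

**Theorem 19.** There is a constant $C$ such that the following holds for $n\ge Cm^5$. For every $(s,m,R)$-reduction and every $\beta>0$, there are an instance of (1) with $\mathrm{sd}_f(t)=O(s^2R\log n)$ for all $t$, and an exact solver, such that the output has cost at least $\beta\Delta$ with probability at least $9/10$.

**Proof.** Take $A=I_n$ and $b=0$. Choose $i_1,\dots,i_R\in[n]$ uniformly and independently. Let $\mathcal C$ be the convex cone of vectors
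$$x=\sum_j\tau_je_{i_j}-y,\qquad\tau\ge0,\quad\|y\|_1\le2s\|\tau\|_1,\quad\|y\|\le\frac{\|\tau\|_1}{2\sqrt R}.$$
Let $f$ be $1$ on $\mathcal C$ and $\infty$ elsewhere. Then $x^*=0$ and $\Delta=1$.

Every such $x$ has $\|x\|\ge\|\tau\|_1/(2\sqrt R)$, and so $\|x\|_1\le3s\|\tau\|_1\le6s\sqrt R\,\|x\|$. Therefore
$$\mathrm{sd}_f(t)\le36s^2R\;\mathbb E\|g\|_\infty^2=O(s^2R\log n).$$

For large $C$, Lemma 18 holds for all $R$ embeddings with probability at least $0.95$, and $2s\sqrt{m/n}\le1/(2\sqrt R)$. In call $j$, if $i_j\notin H$, the solver returns $2\sqrt{\beta R}\,(e_{i_j}-y)$, with $y$ from Lemma 18. This point lies in $\mathcal C$ and has sketched loss zero, so it is a minimizer.

Each such answer is determined by $S$, $H$ and $i_j$, and reveals nothing about later indices. So the probability that some call $j$ has $i_j\in H$ is at most $Rm/n\le0.05$. When no call does, every convex combination of the answers has $\|\tau\|_1=2\sqrt{\beta R}$, and hence cost at least $\beta$. By averaging, some fixed choice of $i_1,\dots,i_R$ gives the claim. ∎

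## 6 Unknown Statistical Dimension

Parts of Lemmas 13 and 14 hold for every $K$, and the remaining conclusions can be checked by evaluating $F$. We can therefore double $K$ whenever a check fails, as is done for ridge regression in [LP21].

**Theorem 20.** Let $f$ and $\varepsilon$ be as in Theorem 15. Let $k$ be the least number satisfying (2), and let $k'=k+\log(2/\varepsilon)$. There is an algorithm, not given $k$, for which the following holds with probability at least $9/10$. It returns $\tilde x$ with $F(\tilde x)\le(1+\varepsilon)\Delta$, makes $O(k'\log(2/\varepsilon))$ solver calls with $O(k')$ rows each, and takes
$$O\big(\mathrm{nnz}(A)\log(2k/\varepsilon)+d\,(k')^{2+\gamma}\log(2/\varepsilon)\big)$$
additional time.

**Proof.** Begin with $K=K_0\equiv\lceil C\log(2/\varepsilon)\rceil$, for a large constant $C$. Run starting phases, doubling $K$ between them, until one has $F(\bar x)\le32\ell$, and set $x^\circ=\bar x$. Then run refinement phases. After each one:

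- if $\eta<\varepsilon F(x^\circ)/16$, output $x^\circ$;
- otherwise, if $F(x^+)\le F(x^\circ)-\eta/128$, move to $x^+$;
- otherwise, double $K$.

Call a phase *good* if the conclusions of Lemma 13 or Lemma 14 hold for it, and suppose first that all phases are good.

The accepted starting point has cost at most $128\Delta$. By part 1 of Lemma 14, the output is correct. By part 2, each move lowers $\Gamma$ by at least $\max\{\Gamma,\varepsilon\Delta\}/2048$, so there are at most $J=O(\log(2/\varepsilon))$ moves. No doubling occurs once $K\ge C_2k$, so $K=O(k')$ throughout and there are $O(\log 2k)$ doublings. The values of $K$ at the doublings form a geometric series, and the stated bounds follow.

Finally, given good earlier phases, a phase is bad with probability $O(1/K)$. Along any run, up to and including the first bad phase, the values $1/K$ sum to $O(J/K_0)$. So a bad phase occurs with probability $O(J/K_0)$, which is at most $1/10$ for large $C$. ∎
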